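\documentclass[preprint,authoryear,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}
\newtheorem{lem}{Lemma}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ps}{\mathcal{P}_s}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\begin{frontmatter}

\title{The computational cost of estimating the offspring law of a controlled branching process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The offspring law of a controlled branching process is commonly fitted to the numbers of individuals and progenitors by the expectation-maximization algorithm. We ask how much computation such a fit requires when the maximum family size is not a constant. Let $N$ be the size of the sample, counted in individuals. Firstly, approximating the maximum log-likelihood within $N^{1-\gamma}$ is shown to be NP-hard for every $\gamma>0$. Secondly, for samples generated by the model, an estimator is constructed that runs in time $\exp(O(\log^{12}N))$ and satisfies the error bound of the maximum likelihood estimator, up to logarithmic factors, for every offspring law. Thirdly, under the randomized exponential time hypothesis, no estimator running in time $N^{o(\log N/\log\log N)}$ attains any polynomial rate, on a class of processes where maximum likelihood has a nearly parametric one. The statistical problem therefore has quasi-polynomial complexity. All three results cover the Bienaym\'e-Galton-Watson process observed through its generation sizes.
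\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

In a controlled branching process (CBP), a random mechanism decides how many progenitors each generation provides, and these progenitors then reproduce independently with a common offspring law. The mechanism can describe predation, migration or re-population. Without it one has the Bienaym\'e-Galton-Watson process. A census seldom records who descends from whom, so the offspring law usually has to be fitted from totals.

\cite{GMP} studied this problem for two samples: the numbers of individuals and progenitors, and the numbers of individuals alone. They developed expectation-maximization (EM) algorithms for both. Convergence to the maximum likelihood estimator (MLE) was obtained provided that the likelihood is unimodal, and random restarts were recommended otherwise. They also observed that direct maximization appears intractable. With at most $s$ offspring per progenitor, they found empirically that their E step enumerates of the order of $z^{s-1}$ or $z^{s}$ configurations for a generation of size $z$. EM algorithms have been used for other branching models (see \cite{Dask}), and simulation-based methods for CBPs with unknown $s$ (see \cite{GMP21}).

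The statistical limits of these samples are fairly well understood. Under moment and lattice conditions, only the offspring mean and variance can be estimated consistently from one geometrically growing trajectory (see \cite{Lock} and, for CBPs, \cite{BHK}). Much more of the offspring law matters in a long record of a slowly changing population, and there one needs the likelihood, or something as good. The computational limits have remained open. We know of no lower bound that applies to all algorithms. Nor do we know of a method, with a guarantee for every offspring law, that avoids a search exponential in $s$.

The aim of this paper is to find those limits. For arbitrary samples, even a very crude maximization of the likelihood is NP-hard (Theorem \ref{thm:np}). This says nothing about samples that really come from the model, and for them the answer is different. The accuracy of the MLE can be reached, up to logarithmic factors, in quasi-polynomial time (Theorem \ref{thm:upper}). Under a standard worst-case hypothesis, it cannot even be approached in polynomial time (Theorem \ref{thm:lower}). In particular, no efficient rule for starting, restarting or accelerating the EM algorithm works for all offspring laws.

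Several ideas are borrowed from other areas. Encoding a search problem in the branches of a logarithm or a root, with non-negativity as the constraint, is due to \cite{CEW} and \cite{BC} for stochastic matrices. Their reductions design the eigenvectors, which cannot be done for convolutions; indeed, \cite{BC} show that convolution roots of a single given distribution can be found in polynomial time. Deriving hardness of learning from worst-case hardness goes back to \cite{PV}, and our grouping of variables into blocks follows \cite{AIM}. Enumerating sparse approximations is the method of \cite{LMM}. Our approximation is of the ``unit-circle'' type of \cite{AKM}. Its construction adapts the peeling of \cite{Kou} and the short-cycle sampling of \cite{Chu} to additive relations, and is related to the Cayley graph sparsifiers of \cite{KPS}. The passage from characteristic functions to total variation follows \cite{DKS}.

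Section \ref{sec:model} fixes the model, the loss and the measure of cost. Section \ref{sec:mle} treats the MLE. Section \ref{sec:upper} presents the new estimator and Section \ref{sec:lower} the lower bound. Section \ref{sec:conc} discusses the scope of the results. The longer proofs are collected in Appendices A, B and C.

\section{The Probability Model}\label{sec:model}

Starting from a given $Z_0\geq1$, a CBP is defined by
\[
Z_{l+1}=\sum_{j=1}^{\phi_l(Z_l)}X_{lj},\qquad l=0,1,\ldots
\]
The $X_{lj}$ are independent with common law $p\in\Ps$, where $\Ps$ is the set of laws on $\{0,\ldots,s\}$, $s\geq 1$. The control processes $\phi_l(\cdot)$ are independent of each other and of the $X_{lj}$. We write $\phi_l$ for $\phi_l(Z_l)$.

As in \cite{GMP}, $\phi_l(k)$ is distributed as a sum of $k$ independent copies of a variable $\xi$, with mean $\mu>0$. We fix $\xi$ throughout. It may be Bernoulli, Poisson or geometric with a rational parameter, which gives the three control families of that paper. It may also be $\xi\equiv1$, which gives the Bienaym\'e-Galton-Watson process. The process is supercritical if $m\mu>1$, where $m$ is the mean of $p$. The letters $C$ and $c$ denote positive constants that may change from line to line and depend at most on the law of $\xi$.

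The sample is $\overline{\mathcal Z}_n=\{Z_0,\ldots,Z_n,\phi_0,\ldots,\phi_{n-1}\}$. Up to a term that involves only the control, the log-likelihood of $p'\in\Ps$ is
\begin{equation}\label{eq:lik}
\ell(p')=\sum_{l=0}^{n-1}\log p'^{*\phi_l}(Z_{l+1}),
\end{equation}
where $*$ denotes convolution. Since $p$ itself need not be consistently estimable, we ask only that a fitted law reproduce the true transitions at the observed population sizes. With $d$ the total variation distance, the loss is
\begin{equation}\label{eq:loss}
\cR(p')=\sum_{l=0}^{n-1}d\big(p'^{*\phi_l},p^{*\phi_l}\big)^2 .
\end{equation}
Thus $\cR(p')/n\in[0,1]$ is the mean squared error per generation.

\begin{remark}\label{rem:sizes}
Suppose that only $\mathcal Z_n=\{Z_0,\ldots,Z_n\}$ is observed and that the control is binomial with unknown parameter $q\in(0,1]$. Then $\{Z_l\}$ is a Bienaym\'e-Galton-Watson process with offspring law $(1-q)\delta_0+qp$, which ranges over $\Ps$. The likelihood and the loss are \eqref{eq:lik} and \eqref{eq:loss} for that law, with $\phi_l=Z_l$. Hence the case $\xi\equiv1$ of each result below is a result about $\mathcal Z_n$, and both log-likelihoods evaluated in Section 5 of \cite{GMP} are covered.
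\end{remark}

An \emph{estimator} is an algorithm that receives $s$ and the sample and returns a rational element of $\Ps$. Running times are in bit operations. They are measured against the \emph{size} $N$, the least power of two exceeding
\[
64+s+n+\sum_{l=0}^{n}Z_l+\sum_{l=0}^{n-1}\phi_l .
\]
A polynomial-time algorithm may therefore spend polynomial time on every individual that ever lived. We put $L=\lceil\log N\rceil$.

The size is random, but it is a power of two greater than $n$. To prove a statement with probability at least $1-4/n$, we shall fix a value of $N$ and exhibit an event of probability at most $2/N$ outside which the statement holds whenever the size takes that value.

\section{Maximum Likelihood Estimation with Incomplete Data}\label{sec:mle}

We first record what a high likelihood guarantees. The argument is standard (see \cite{vdG}).

\begin{prop}\label{prop:mle}
With probability at least $1-4/n$, every $p'\in\Ps$ satisfies
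\[
\cR(p')\leq 2\big(\ell(p)-\ell(p')\big)+Cs\log N .
\]
In particular, any MLE $\widehat p$ has $\cR(\widehat p)\leq Cs\log N$.
\end{prop}

\begin{proof}
Given $p'$, let $p''_k$ be proportional to $\lceil N^2p'_k\rceil$. There are at most $(N^2+1)^{s+1}$ such laws, and $p''\geq e^{-1/N}p'$. Hence $\ell(p'')\geq\ell(p')-1$ and $d(p''^{*\phi_l},p'^{*\phi_l})\leq\phi_l/N$, so that $\cR(p')\leq2\cR(p'')+2$.

The Hellinger affinity of two laws at distance $d$ is at most $(1-d^2)^{1/2}\leq e^{-d^2/2}$. Successive conditioning gives, for each fixed $p''$,
\[
E\Big[\exp\Big(\tfrac12\big(\ell(p'')-\ell(p)+\cR(p'')\big)\Big)\Big]\leq1 .
\]
Markov's inequality and a union bound over $p''$ finish the proof.
\end{proof}

Searching through the laws $p''$ maximizes $\ell$ to within $1$ in time $N^{O(s)}$. At the other extreme, the uniform law is within $N\log(s+1)$ of the maximum and costs nothing. The next result shows that polynomial time does little better than this.

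\begin{thm}\label{thm:np}
Let $0<\gamma<1$. Unless $\mathrm{P}=\mathrm{NP}$, no algorithm with running time polynomial in $N$ can do either of the following for all $s$ and all samples with $\max_{\Ps}\ell>-\infty$:
\begin{enumerate}
\item[(i)] compute $\max_{\Ps}\ell$ with error at most $N^{1-\gamma}$;
\item[(ii)] return $p'\in\Ps$ with $\ell(p')\geq\max_{\Ps}\ell-N^{1-\gamma}$.
\end{enumerate}
This remains true for samples with $\phi_l=Z_l$ for all $l$.
\end{thm}

Appendix A contains the proof.

\section{An Estimator Computable in Quasi-polynomial Time}\label{sec:upper}

Let $\psi_p(t)=\sum_kp_ke^{\ii tk}$. Given $\phi_l$ and the past, $e^{\ii tZ_{l+1}}$ has mean $\psi_p(t)^{\phi_l}$. Each frequency $t$ thus poses a regression problem with one complex unknown. When the $\phi_l$ are large and nearly equal, that problem has many almost equally good solutions, one for each branch of a root. The difficulty is to choose the branches so that together they come from a probability law.

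\subsection{Sparse offspring laws}

The next result shows that there are only quasi-polynomially many coherent choices. Let $T=\{2\pi j/N^3:0\leq j<N^3\}$ and $\eta=1/(100L)$. Let $\mathcal S$ be the set of laws in $\Ps$ that are sums of at most $C_0L^{11}$ point masses, each of weight $2^{-j}$ for some $0\leq j\leq4\log_2N$. Here $C_0$ is a sufficiently large absolute constant. Then $|\mathcal S|\leq\exp(CL^{12})$.

\begin{prop}\label{prop:sparse}
For every $p\in\Ps$ there is $r\in\mathcal S$ such that
\begin{equation}\label{eq:sparse}
|\psi_r(t)-\psi_p(t)|\leq\eta\,\big(1-|\psi_p(t)|\big)+N^{-2},\qquad t\in T .
\end{equation}
\end{prop}

The factor $1-|\psi_p(t)|$ is the essential point. The power $\psi_p(t)^\phi$ is negligible unless $\phi(1-|\psi_p(t)|)=O(L)$, and in that case \eqref{eq:sparse} identifies the branch.

\subsection{The algorithm}

Let $\mathcal W$ be the set of points of the closed unit disc whose real and imaginary parts are multiples of $N^{-2}$. For $w,v$ in the disc define the pseudometric
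\[
\rho(w,v)=\Big(\sum_{l=0}^{n-1}|w^{\phi_l}-v^{\phi_l}|^2\Big)^{1/2}\leq N|w-v| .
\]
The estimator $\widetilde p$ is computed as follows.

\begin{enumerate}
\item[Step 1] For each $t\in T$, find $w_t\in\mathcal W$ that minimizes, to within $1$,
\[
S_t(w)=\sum_{l=0}^{n-1}|e^{\ii tZ_{l+1}}-w^{\phi_l}|^2 .
\]
\item[Step 2] For each $r\in\mathcal S$ and $t\in T$, let $K_t(r)$ be the convex hull of the points $w\in\mathcal W$ with
\begin{equation}\label{eq:K}
\rho(w,w_t)\leq15L^{1/2},\qquad |w-\psi_r(t)|\leq2\eta\big(1-|\psi_r(t)|\big)+5N^{-2}.
\end{equation}
For each $r$, use linear programming to seek $p'\in\Ps$ such that, for every $t\in T$, $\psi_{p'}(t)$ is within $2N^{-2}$ of a point of $K_t(r)$ in each coordinate.
\item[Step 3] Among the laws found, return one that minimizes $\max_{t\in T}\rho(\psi_{p'}(t),w_t)$ to within $1$. If none was found, return $\delta_0$.
\end{enumerate}

\begin{thm}\label{thm:upper}
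The estimator $\widetilde p$ is computed in time $\exp(C\log^{12}N)$. For every $s$, $n$, $Z_0$ and $p\in\Ps$, with probability at least $1-4/n$,
\[
\cR(\widetilde p)\leq Cs\log^5N .
\]
\end{thm}

Proposition \ref{prop:sparse} and Theorem \ref{thm:upper} are proved in Appendix B.

\begin{remark}\label{rem:general}
\begin{enumerate}
\item[(i)] No aperiodicity, no lower bound on the $p_k$ and no condition on the growth rate are needed. The algorithm does not use the control law.
\item[(ii)] The proof uses the form of the control only to bound the number $H$ of generations with $1\leq\phi_l\leq4L$. For an arbitrary control, such as a density-dependent one, these generations can be omitted from $\rho$ and $S_t$. The same proof then gives $\cR(\widetilde p)\leq Cs\log^3N+H$.
\end{enumerate}
\end{remark}

\section{A Lower Bound for Samples Generated by the Model}\label{sec:lower}

\subsection{An illustrative example}

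Let $V$ be Poisson with mean $a=2\pi/\sqrt3$. Then $E[e^{2\pi\ii V/3}]=-e^{-3a/2}$ is real, so $V$ and $2V$ have the same law modulo $3$ (compare \cite{Spe}). Consider a large population in which nearly all families have size $0$ or $3$, while on average $a$ families per generation have one other size. The totals hardly reveal whether that size is $1$ or $2$. The average of these two offspring laws does not fit, since it gives $+e^{-3a/2}$. So the laws that fit form separated clusters. In Appendix C we build processes for which every cluster encodes a $3$-colouring of a given graph, and whose trajectories can be simulated without knowing any colouring.

\subsection{The general result}

The randomized exponential time hypothesis (rETH) states that, for some $\varepsilon>0$, no randomized algorithm decides 3-SAT with $v$ variables in time $O(2^{\varepsilon v})$ with error probability at most $1/3$ (see \cite{Dell}). By the reductions of \cite{IPZ}, it implies that no such algorithm decides $3$-colourability of graphs with $v$ vertices in time $2^{o(v)}$. We use only this consequence.

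For $0<\gamma<1/2$, let $\mathcal C_n(\gamma)$ be the class of supercritical CBPs with the fixed control, with $s\leq n^\gamma$ and with $E[N]\leq n^{10}$. Uniformly over this class, both the MLE and $\widetilde p$ satisfy
\[
\cR/n\leq Cn^{-1+\gamma}\log^5n
\]
with probability tending to one.

\begin{thm}\label{thm:lower}
Assume rETH and let $0<\gamma<1/2$. Let $\check p$ be any estimator, possibly randomized, with running time $N^{o(\log N/\log\log N)}$. Then, for infinitely many $n$, there is a process in $\mathcal C_n(\gamma)$ for which
\[
P\big[\cR(\check p)/n>n^{-\gamma}\big]>1/2 .
\]
\end{thm}

This is proved in Appendix C. The classes $\mathcal C_n(\gamma)$ increase with $\gamma$, so on each of them the theorem excludes every polynomial rate.

\begin{cor}\label{cor:lik}
Under the same assumptions, for infinitely many $n$ there is a process in $\mathcal C_n(\gamma)$ for which $P[\ell(\check p)<\ell(p)-n^{1-\gamma}]>1/3$.
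\end{cor}

\begin{proof}
Apply Theorem \ref{thm:lower} with $\gamma/2$. Except with probability $5/n$, one has $N\leq n^{11}$ and the conclusion of Proposition \ref{prop:mle}. Then $\cR(\check p)>n^{1-\gamma/2}$ forces $\ell(p)-\ell(\check p)>n^{1-\gamma}$ for large $n$.
\end{proof}

\begin{remark}
Under a current value $p'$, the conditional expected number of progenitors in generation $l$ with $k$ offspring is
\[
\phi_l\,p'_k\,p'^{*(\phi_l-1)}(Z_{l+1}-k)\big/p'^{*\phi_l}(Z_{l+1}).
\]
An EM iteration can thus be carried out, to polynomially many digits, in polynomial time. Corollary \ref{cor:lik} therefore applies to the EM algorithm with polynomially many iterations and restarts. It fails to reach even the likelihood of the true law.
\end{remark}

The construction also applies to the decompounding problem of \cite{BG}.

\begin{prop}\label{prop:decomp}
Assume rETH and let $0<\gamma<1/2$. Consider $n$ independent observations from a compound Poisson law whose L\'evy measure is carried by the integers in $[1,n^\gamma]$ and has mass at most $n^9$. No algorithm with running time $n^{o(\log n/\log\log n)}$ returns, for all large $n$ and all such laws, with probability at least $1/2$, a L\'evy measure on the integers whose compound Poisson law is within $n^{-\gamma}$ of the true one in total variation.
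\end{prop}

\section{Concluding Remarks}\label{sec:conc}

Two tasks that are usually treated as one have different costs. Maximizing the likelihood of a CBP from incomplete data is NP-hard. Matching the accuracy of the MLE on samples from the model takes quasi-polynomial time, and under rETH polynomial time is not enough. Neither the size of the E step nor the lack of progenitor counts is the obstacle. It is the choice of a branch at each frequency, subject to non-negativity.

The results have limits. The power of $\log N$ in the logarithm of the optimal running time is located only between $2-o(1)$ and $12$, and the estimator is not proposed for routine use. The error bounds are informative when $n$ is large compared with $s\log^5N$, which excludes a single geometrically growing trajectory. The hard processes are barely supercritical and have nearly periodic offspring laws. The lower bound concerns procedures that return an offspring law, and not those that merely forecast the next generation. Finally, we have treated the sample $\mathcal Z_n$ only for binomial control or no control.

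\section*{Appendix A. Proof of Theorem \ref{thm:np}}

We reduce from three-dimensional matching, which is NP-complete (\cite{Karp}). An instance is a set $\mathcal T\subseteq\{1,\ldots,h\}^3$. It asks for a \emph{matching}, a subset of $\mathcal T$ in which each value of each coordinate occurs exactly once. We may take $h$ large.

\medskip\noindent\emph{Two laws on a cyclic group.}
Let $(q_0,q_1,q_2,q_3)=(4,2h+1,2h+3,2h+5)$. These numbers are pairwise coprime, so $G=\prod_i\Z_{q_i}$ is cyclic, of order $M\geq32h^3$. For a function $f$ on $G$ write $\psi_f(j)=\sum_xf(x)\exp(2\pi\ii\sum_ij_ix_i/q_i)$. Let $A_i$ be the $i$-th coordinate axis. Then
\begin{equation}\label{eq:plane}
\Sigma_{i,a}(f):=\sum_{j:\,j_i=a}\psi_f(j)=\frac M{q_i}\sum_{x\in A_i}f(x)e^{2\pi\ii ax_i/q_i}.
\end{equation}
Hence $f$ vanishes on $A_i$ if and only if $\Sigma_{i,a}(f)=0$ for all $a$. If $f\geq0$, then $|\Sigma_{i,a}(f)|\leq\Sigma_{i,0}(f)$.

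The function $1+2I_{A_0}-I_{A_1}-I_{A_2}-I_{A_3}$ vanishes on $A=A_1\cup A_2\cup A_3$, is at least $1$ elsewhere, and has sum at most $M$. Its transform is integer valued. Let $g$ be its normalization to a law. Then $g\geq1/M$ off $A$, the non-zero values of $\psi_g$ have modulus at least $1/M$, and they occur only at frequencies with a zero coordinate.

For $1\leq i\leq3$ and $1\leq a\leq h$, let $d_i(a)=2-\#\{\mathbf j\in\mathcal T:j_i=a\}$. For $\mathbf j\in\{1,\ldots,h\}^3$ put
\[
e_{\mathbf j}=\frac{d_1(j_1)+d_2(j_2)+d_3(j_3)}{h^2}-\frac{2(2h-|\mathcal T|)}{h^3}.
\]
Then $|e_{\mathbf j}|\leq5$ and $\sum_{\mathbf j:j_i=a}e_{\mathbf j}=d_i(a)$. Let $\varepsilon=M^{-4}$. For $\sigma\in\{-1,0,1\}^{\mathcal T}$, extended by zero outside $\mathcal T$, define a real function $f_\sigma$ by
\[
\psi_{f_\sigma}(\pm(1,\mathbf j))=\varepsilon\sigma_{\mathbf j},\quad
\psi_{f_\sigma}(\pm(2,\mathbf j))=\frac1M-\varepsilon e_{\mathbf j},\quad
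\psi_{f_\sigma}(\pm(3,\mathbf j))=-\frac1M
\]
for $\mathbf j\in\{1,\ldots,h\}^3$, and by $\psi_{f_\sigma}=\psi_g$ elsewhere. These $6h^3$ frequencies are distinct and $\psi_g$ vanishes at them. So $|f_\sigma-g|\leq12h^3/M^2\leq3/(8M)$. For $\sigma\in\{-1,1\}^{\mathcal T}$, $1\leq i\leq3$ and $1\leq a\leq h$,
\begin{equation}\label{eq:match}
\Sigma_{i,\pm a}(f_\sigma)=2\varepsilon\big(\#\{\mathbf j\in\mathcal T:j_i=a,\ \sigma_{\mathbf j}=1\}-1\big),
\end{equation}
and $\Sigma_{i,a}(f_\sigma)=0$ for the remaining residues $a$. Therefore, if $\{\mathbf j:\sigma_{\mathbf j}=1\}$ is a matching, then $f_\sigma$ vanishes on $A$ and is a probability law.

Let $\bar\nu_2=f_\sigma^{*2}$, which is the same for all $\sigma\in\{-1,1\}^{\mathcal T}$, and let $\bar\nu_3=f_0^{*3}$. For $r=2,3$ one has $g^{*r}\geq(M-2|A|)/M^2$ and $|\bar\nu_r-g^{*r}|\leq M^{-2}$. So $\bar\nu_r$ is a law and $\bar\nu_r\geq1/(2M)$. Also $|f_\sigma^{*r}-\bar\nu_r|\leq\varepsilon^3$ for $\sigma\in\{-1,1\}^{\mathcal T}$, whence
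\begin{equation}\label{eq:yes}
\sum_x\frac{\bar\nu_r(x)^2}{f_\sigma^{*r}(x)}=1+\sum_x\frac{(\bar\nu_r(x)-f_\sigma^{*r}(x))^2}{f_\sigma^{*r}(x)}\leq1+4M^{-22}.
\end{equation}

We claim that, if there is no matching, then every law $f$ on $G$ satisfies
\begin{equation}\label{eq:no}
\max_{r=2,3}\|f^{*r}-\bar\nu_r\|_1>M^{-10}.
\end{equation}
Suppose not, and write $z=\psi_f(j)$ and $z_0=\psi_{f_0}(j)$. At $j=(1,\mathbf j)$ with $\mathbf j\in\mathcal T$ we have $|z^2-\varepsilon^2|\leq M^{-10}$. So $|z-\varepsilon\sigma_{\mathbf j}|\leq M^{-5}$ for some sign $\sigma_{\mathbf j}$, and the same holds at $-j$ by conjugation. At every other frequency, $|z^r-z_0^r|\leq M^{-10}$ for $r=2,3$. If $z_0=0$, this gives $|z|\leq M^{-5}$. Otherwise $|z_0|\geq1/(2M)$ and
\[
|z-z_0|\,|z_0|^2\leq|z|\,|z_0^2-z^2|+|z^3-z_0^3|\leq2M^{-10}.
\]
Thus $|\psi_f-\psi_{f_\sigma}|\leq M^{-5}$ everywhere. Since $|\Sigma_{i,a}(f)|\leq\Sigma_{i,0}(f)$ and $\Sigma_{i,0}(f_\sigma)=0$, it follows that $|\Sigma_{i,a}(f_\sigma)|\leq2(M/q_i)M^{-5}<2\varepsilon$. By \eqref{eq:match}, $\sigma$ defines a matching, a contradiction.

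\medskip\noindent\emph{Passage to the integers.}
Identify $G$ with $\Z_M=\{0,\ldots,M-1\}$. Let $Q=M^{24}$ and $s=4QM$. Let $U_1,U_2$ be uniform on $\{0,\ldots,Q-1\}$ and $U'$ uniform on $\{2,\ldots,Q-1\}$, all independent. Let $W_r$ be the law of $U_1+\cdots+U_{r-1}+U'$, and define
\[
\nu_r(3rQM+Mz+x)=W_r(z)\bar\nu_r(x),\qquad0\leq x<M .
\]
This law is carried by $((r-1)s,rs]$, and its positive values are at least $M^{-73}/2$. Put $J=M^{\lceil200/\gamma\rceil}$. By rounding, we compute laws $\nu'_r$ with the same supports such that $J\nu'_r$ is integer valued and $|\nu'_r/\nu_r-1|\leq M^{-24}$.

If $\sigma$ defines a matching, let $\pi$ be the law of $3QM+MU_1+x$, where $x$ has law $f_\sigma$ and is independent of $U_1$. It is carried by $\{1,\ldots,s\}$. Adding $r\leq3$ residues produces a carry of $0$, $1$ or $2$. For each carry, the law of $U_1$ plus the carry dominates $1-2/Q$ times that of $U'$. Hence
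\[
\pi^{*r}(3rQM+Mz+x)\geq(1-2/Q)\,W_r(z)f_\sigma^{*r}(x).
\]
By Jensen's inequality and \eqref{eq:yes}, the Kullback-Leibler divergence satisfies
\begin{equation}\label{eq:yes2}
KL(\nu'_r,\pi^{*r})\leq\log\sum_y\frac{\nu'_r(y)^2}{\pi^{*r}(y)}\leq CM^{-22},\qquad r=2,3 .
\end{equation}
If there is no matching, reduction modulo $M$ and \eqref{eq:no} give
\begin{equation}\label{eq:no2}
\max_{r=2,3}\|\pi^{*r}-\nu'_r\|_1\geq M^{-10}/2\quad\text{for every law $\pi$ on }\Z .
\end{equation}

\medskip\noindent\emph{The sample.}
Take $Z_0=Js^3+1$, $Z_1=1$ and $Z_2=s$. Follow these by $2J$ further values, in any order, among which each $y$ occurs $J\nu'_2(y)+J\nu'_3(y)$ times. Take $\phi_l=Z_l$, which has positive probability under each of our controls. Then $N\leq CJs^3$ is polynomial in $h$, and $N^{1-\gamma}=o(JM^{-22})$.

Write $p'=(1-u)\delta_0+u\pi$, with $\pi$ a law on $\{1,\ldots,s\}$. The first two transitions have probabilities $Z_0u\pi_1(1-u)^{Js^3}$ and $u\pi_s$. Each later transition goes from some $z\in[s,3s]$ to some $y\in((r-1)s,rs]$, and needs at least $r$ non-empty families. The probability of more than $r$ of them is at most $\binom z{r+1}u^{r+1}$. Therefore
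\begin{equation}\label{eq:trans}
\binom zru^r(1-u)^{3s}\pi^{*r}(y)\leq p'^{*z}(y)\leq\binom zru^r\big(\pi^{*r}(y)+su\big).
\end{equation}
Let $B$ be the product of $Z_0$ and these $2J$ binomial coefficients, and put
\[
\ell^*=\log B+J\Big(5\log(5/s^3)-5+\sum_{r,y}\nu'_r(y)\log\nu'_r(y)\Big).
\]

If there is a matching, take $u=5/s^3$, and replace the law $\pi$ of \eqref{eq:yes2} by $(1-2/J)\pi+(\delta_1+\delta_s)/J$. The lower bound in \eqref{eq:trans} gives
\[
\ell(p')\geq\ell^*-C\big(JM^{-22}+Js^{-2}+\log(Js)\big)\geq\ell^*-CJM^{-22}.
\]

If there is no matching, let $p'$ be arbitrary. The law
\[
\pi'_r=\big(\pi^{*r}+suI_{((r-1)s,rs]}\big)/(1+s^2u)
\]
is within $2s^2u$ of $\pi^{*r}$ in the norm $\|\cdot\|_1$. By \eqref{eq:no2} and Pinsker's inequality, $\sum_rKL(\nu'_r,\pi'_r)\geq M^{-20}/8-2s^2u$. The upper bound in \eqref{eq:trans} now gives
\[
\ell(p')\leq\log B+J\Big(5\log u-(s^3-4s^2)u+\sum_{r,y}\nu'_r(y)\log\nu'_r(y)-M^{-20}/8\Big).
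\]
Maximizing over $u$ yields $\ell(p')\leq\ell^*-J(M^{-20}/8-C/s)$.

The two cases are separated by much more than $N^{1-\gamma}$. The number $\ell^*$, and $\ell(p')$ for a given rational $p'$, can be computed to within $1$ in polynomial time. Either (i) or (ii) would therefore decide the instance. \qed

\section*{Appendix B. Proofs of Proposition \ref{prop:sparse} and Theorem \ref{thm:upper}}

\subsection*{Proof of Proposition \ref{prop:sparse}}

Let $J=4\log_2N$. Round $p$ to a law $p^{(0)}$ whose values are multiples of $2^{-J}$, with $\|p-p^{(0)}\|_1\leq2N^{-3}$. Regard $p^{(0)}$ as $2^J$ \emph{tokens} of weight $2^{-J}$, each with a position in $\{0,\ldots,s\}$.

A \emph{relation} is a pair $(A,B)$ of disjoint non-empty sets of tokens with the same cardinality and the same sum of positions. A set of tokens is \emph{free} if it contains no relation. Let $h$ be the least positive integer with $2^h>(h+1)(hs+1)$, so that $h\leq CL$. By the pigeonhole principle, any $h$ tokens contain a relation.

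Fix real numbers $t$ and $\omega$. For a token $x$, let $\vartheta_x\in[-\pi,\pi)$ be congruent modulo $2\pi$ to $t$ times its position, minus $\omega$. For a relation with at most $h$ tokens, $\sigma=\sum_A\vartheta_x-\sum_B\vartheta_x$ is a multiple of $2\pi$. This has two consequences. Firstly, by the triangle inequality on the circle and the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:rel1}
\vartheta_x^2\leq h\sum_{y\in A\cup B,\ y\neq x}\vartheta_y^2,\qquad x\in A\cup B .
\end{equation}
Secondly, $|\sigma|\leq\sigma^2\leq h\sum_{A\cup B}\vartheta_x^2$. Since $|e^{\ii\vartheta}-1-\ii\vartheta|\leq\vartheta^2/2$, we get
\begin{equation}\label{eq:rel2}
\Big|\sum_Ae^{\ii\vartheta_x}-\sum_Be^{\ii\vartheta_x}\Big|\leq2h\sum_{A\cup B}\vartheta_x^2 .
\end{equation}

We modify the law in rounds, using an integer $K$ chosen below. Tokens are active or frozen, and at first all are active. At the start of a round all active tokens have the same weight $u$. A round consists of three operations.
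\begin{enumerate}
\item[(a)] Successively $K$ times, choose a maximal free set of active tokens and freeze it.
\item[(b)] Split the remaining active tokens into disjoint relations of at most $h$ tokens each and fewer than $h$ left-over tokens. Freeze the latter.
\item[(c)] In each relation, delete one of $A$, $B$ and double the weights in the other.
\end{enumerate}
The total weight stays equal to $1$ and the active weight doubles. So no active token remains after $J+1$ rounds, and at most $(J+1)(K+1)h$ tokens have then been frozen.

We now make the choices in (c). Let $f$ be the law at the start of the round. Fix $t\in T$, take $\omega=\arg\psi_f(t)$ (arbitrary if $\psi_f(t)=0$), and let $Q$ be the weighted sum of $\vartheta_x^2$ over all tokens. The weighted sum of $1-\cos\vartheta_x$ equals $1-|\psi_f(t)|$, so $Q\leq C(1-|\psi_f(t)|)$.

By maximality, a token $x$ that is still active after (a) forms a relation with tokens from each of the $K$ disjoint free sets. Averaging \eqref{eq:rel1} over these relations gives $u\vartheta_x^2\leq hQ/K$. Operation (c) changes $\psi_f(t)$ by a sum $\sum_j\pm z_j$, with one term for each relation. By \eqref{eq:rel2},
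\[
\max_j|z_j|\leq2h^3Q/K,\qquad\sum_j|z_j|\leq2hQ,\qquad\text{so}\quad\sum_j|z_j|^2\leq4h^4Q^2/K .
\]
Choose the signs independently and uniformly. By Hoeffding's inequality for the real and imaginary parts, and a union bound over $T$, some choice makes the change at most
\[
Ch^2(L/K)^{1/2}\big(1-|\psi_f(t)|\big)\quad\text{for all }t\in T .
\]
Taking $K$ to be a large multiple of $L^9$ makes the first factor at most $\eta_1=\eta/(2J+2)$.

Each round multiplies $1-|\psi_f(t)|$ by at most $1+\eta_1$. The final law $r$ therefore satisfies
\[
|\psi_r(t)-\psi_{p^{(0)}}(t)|\leq\big((1+\eta_1)^{J+1}-1\big)\big(1-|\psi_{p^{(0)}}(t)|\big)\leq\eta\big(1-|\psi_{p^{(0)}}(t)|\big).
\]
This implies \eqref{eq:sparse}, and $r$ has $O(L^{11})$ tokens. \qed

\subsection*{Two lemmas}

\begin{lem}\label{lem:tv}
If $p,p'\in\Ps$ and $\rho(\psi_p(t),\psi_{p'}(t))^2\leq\beta$ for all real $t$, where $\beta\geq1$, then $\sum_ld(p^{*\phi_l},p'^{*\phi_l})^2\leq Cs\beta L^2$.
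\end{lem}

\begin{proof}
By symmetry, assume that $\kappa=1-\max_kp_k\leq1-\max_kp'_k$. Consider the generations with $\Phi\leq\phi_l<2\Phi$, where $\Phi\leq N$ is a power of two.

The variance of $p$ is at most $s^2\kappa$. By Bernstein's inequality, $p^{*\phi_l}$ gives mass at least $1-2/N$ to a set of at most $W=Cs((\Phi\kappa L)^{1/2}+L)$ integers. Since $d$ is the sum of the positive parts of $p^{*\phi_l}-p'^{*\phi_l}$,
\[
d(p^{*\phi_l},p'^{*\phi_l})\leq2/N+W^{1/2}\|p^{*\phi_l}-p'^{*\phi_l}\|_2 .
\]

Let $D$ be the difference of two independent variables with law $p$. Then $1-|\psi_p(t)|^2=E[1-\cos tD]$ and $P[D\neq0]\geq\kappa$. Suppose $\kappa>0$. If $1-|\psi_p(t)|^2\leq u$, then, conditionally on $D\neq0$, one has $1-\cos tD\leq2u/\kappa$ with probability at least $1/2$. For a fixed non-zero integer $D$, the last inequality holds on a set of $t\in[0,2\pi)$ of measure at most $C(u/\kappa)^{1/2}$. By Fubini's theorem, $\{t:1-|\psi_p(t)|^2\leq u\}$ has measure at most $C(u/\kappa)^{1/2}$. The same holds for $p'$.

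Take $u=4L/\Phi$. Outside a set of measure at most $V=C\min\{1,(L/(\Phi\kappa))^{1/2}\}$, both $|\psi_p|^{2\phi_l}$ and $|\psi_{p'}|^{2\phi_l}$ are at most $N^{-4}$. This is trivially true also when $\kappa=0$. By Parseval's identity, the squared norms $\|p^{*\phi_l}-p'^{*\phi_l}\|_2^2$ of these generations add up to at most $\beta V+4N^{-3}$. As $WV\leq CsL$, these generations contribute at most $Cs\beta L$. There are $O(L)$ values of $\Phi$.
\end{proof}

\begin{lem}\label{lem:occ}
Fix $N$ and let $H=\#\{l:1\leq\phi_l\leq4L\}$. If $\max_kp_k\leq3/4$, then $P[H>CL^3]\leq1/N$.
\end{lem}

\begin{proof}
The sequence $\{\phi_l\}$ is a Bienaym\'e-Galton-Watson process. Its offspring variable $Y$ is a sum of $X$ copies of $\xi$, where $X$ has law $p$. No value of $Y$ has probability above $1-c$. This is clear if $\xi\equiv1$. Otherwise it follows from $P[X\geq1]\geq1/4$, because convolution does not increase the largest atom of $\xi$.

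Let $a=1/L$ and $U=e^{-aY}$. At most one possible value of $U$ lies within $aE[U]/4$ of $E[U]$, so $Var[U]\geq ca^2E[U]^2$. With $\Psi(x)=\log E[e^{-x(Y-1)}]$, this gives $\Psi(2a)-2\Psi(a)\geq cL^{-2}$. Hence $|\Psi(x)|\geq cL^{-2}$ for some $x\in\{a,2a\}$.

The process $e^{-x\phi_l}$ takes values in $[0,1]$ and has conditional mean increments $e^{-x\phi_l}(e^{\phi_l\Psi(x)}-1)$. These all have the same sign, and their modulus is at least $cL^{-2}$ when $1\leq\phi_l\leq4L$. So $E[H]\leq CL^2$ from every initial state. Markov's inequality and the strong Markov property give $P[H>j\lceil2CL^2\rceil]\leq2^{-j}$. Take $j=2L$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:upper}}

The algorithm does polynomial work for each $r\in\mathcal S$, which gives the running time. Trigonometric values are computed with error $N^{-10}$, and the inequalities below leave room for this.

Fix $N$. For $t\in T$ and $w\in\mathcal W$ put $v=\psi_p(t)$, $\Delta_l=w^{\phi_l}-v^{\phi_l}$ and
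\[
Y_l=\re\big(\overline{\Delta_l}\,(e^{\ii tZ_{l+1}}-v^{\phi_l})\big).
\]
Then $S_t(w)-S_t(v)=\rho(w,v)^2-2\sum_lY_l$. Given $\phi_l$ and the past, $Y_l$ is centred and lies in an interval of length $2|\Delta_l|$. By Hoeffding's lemma, $\exp(\pm\frac12\sum_lY_l-\frac18\rho(w,v)^2)$ has mean at most $1$. There are at most $5N^7$ pairs $(t,w)$. So, except with probability $1/N$,
\begin{equation}\label{eq:ls}
\big|S_t(w)-S_t(v)-\rho(w,v)^2\big|\leq\tfrac12\rho(w,v)^2+36L\quad\text{for all }t,w .
\end{equation}
Assume \eqref{eq:ls}, and assume also that $H\leq CL^3$ if $\max_kp_k\leq3/4$. By Lemma \ref{lem:occ}, we have discarded probability at most $2/N$.

Let $w^*\in\mathcal W$ be obtained by rounding both coordinates of $v$ towards zero, so that $\rho(w^*,v)\leq1$. Comparing $w_t$ with $w^*$ in \eqref{eq:ls} gives
\begin{equation}\label{eq:wt}
\rho(w_t,v)\leq13L^{1/2}.
\end{equation}
Let $r$ be given by Proposition \ref{prop:sparse}, and put $a=1-|v|$. By \eqref{eq:sparse} and \eqref{eq:wt}, $w^*$ satisfies \eqref{eq:K}. Hence $p$ is feasible for the linear program attached to $r$. Moreover, every point satisfying \eqref{eq:K} has $\rho(w,v)^2\leq CL$ and lies in the convex set
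\[
\mathcal D=\{w:|w|\leq1,\ |w-v|\leq4\eta a+7N^{-2}\}.
\]
We claim that $\rho(w,v)^2\leq CL^3$ throughout $K_t(r)$. There are two cases.

Suppose first that $|v|\geq1/2$, and let $w\in\mathcal D$. If $\phi_la>2L$, then $|v|^{\phi_l}$ and $|w|^{\phi_l}$ are at most $C/N$. If $\phi_la\leq2L$, then $z=w/v-1$ satisfies $\phi_l|z|\leq16\eta L+14/N\leq1/2$, and so $|(1+z)^{\phi_l}-1-\phi_lz|\leq\phi_l|z|/2$. Let $I$ be the sum of $\phi_l^2|v|^{2\phi_l-2}$ over the generations of this second kind. Then
\[
\tfrac14I|w-v|^2\leq\rho(w,v)^2\leq\tfrac94I|w-v|^2+C,\qquad w\in\mathcal D .
\]
The left inequality gives $I|w-v|^2\leq CL$ at the points that generate $K_t(r)$. By convexity this holds on $K_t(r)$, and the right inequality gives $\rho(w,v)^2\leq CL$ there.

Suppose next that $|v|<1/2$. Since $|v|\geq2\max_kp_k-1$, we have $\max_kp_k\leq3/4$. Every $w\in\mathcal D$ has $|w|\leq3/4$, and $(3/4)^{4L}\leq1/N$. Hence $\rho(w,v)^2\leq4H+C\leq CL^3$. This proves the claim.

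By the claim and \eqref{eq:wt}, the law found for $r$ has criterion at most $CL^{3/2}$ in Step 3. So does $\widetilde p$. Using \eqref{eq:wt} again, $\rho(\psi_{\widetilde p}(t),\psi_p(t))^2\leq CL^3$ for $t\in T$. This extends to all $t$, because both characteristic functions are $s$-Lipschitz and $\rho(w,v)\leq N|w-v|$. Lemma \ref{lem:tv} completes the proof. \qed

\section*{Appendix C. Proofs of Theorem \ref{thm:lower} and Proposition \ref{prop:decomp}}

\subsection*{From a graph to a law on a cyclic group}

Take a graph with $v$ vertices. All asymptotic notation refers to $v\to\infty$. Let $k=\lceil(v/\log v)^{1/2}\rceil$ and $D=3^{\lceil v/k\rceil}$. Split the vertices into $k$ blocks of at most $\lceil v/k\rceil$ vertices each. Introduce $2k$ \emph{registers}, one for each block on each of two \emph{sides}, labelled $1$ and $2$.

Choose distinct primes $P_1,P_2\in[8D,32D]$, and write $P_a$ for the prime of the side of register $a$. Label the $3$-colourings of the block of $a$ by distinct integers in $[P_a/8,3P_a/8]$. Let $a$ be on side $1$ and $a'$ on side $2$. A pair $(u,u')$ of non-zero residues modulo $P_1$ and $P_2$ is \emph{admissible} for $(a,a')$ if both are labels, and the two colourings agree on common vertices and colour the union of the two blocks properly. A \emph{solution} assigns a non-zero residue $u_a$ to each register so that all $k^2$ pairs are admissible. A solution exists if and only if the graph is $3$-colourable.

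Choose $4k$ distinct primes $q_a,r_a\in[k^3,2k^3]$ and put
\[
G=\Z_{P_1}\times\Z_{P_2}\times\prod_a(\Z_{q_a}\times\Z_{r_a}).
\]
This is a cyclic group of odd order $M$, which we identify with $\Z_M$, and
\begin{equation}\label{eq:M}
\log M\asymp(v\log v)^{1/2},\qquad k=o(\log M).
\end{equation}
The coordinates of $x\in G$ are denoted by $x_1,x_2,(y_a,z_a)_a$, and $x_a$ stands for $x_1$ or $x_2$ according to the side of $a$. For a character $\chi$ write $\psi_f(\chi)=\sum_xf(x)\chi(x)$.

Let $G_a$ be the subgroup on which $y_{a'}=0$ for all $a'\neq a$, and $z_{a'}=0$ for all $a'\neq a$ on the same side as $a$. Let $G_a^\circ=\{x\in G_a:y_a\neq0\}$. A point with $y_a\neq0$ belongs to no $G_{a'}$ with $a'\neq a$. Put
\[
c_a=4\pi/|G_a|,\qquad b^*=\sum_ac_aI_{G_a}.
\]
For $i=1,2$, let $t_i$ be the integer nearest to $3P_i/4$, and let $\sigma_i=-\sin(2\pi t_i/P_i)$. Every other residue $t$ satisfies
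\begin{equation}\label{eq:gap}
\sin(2\pi t/P_i)+\sigma_i\geq\cos\frac{\pi}{2P_i}-\cos\frac{3\pi}{2P_i}\geq\frac4{P_i^2}.
\end{equation}
Define $b$ to equal $b^*$, except that $b(0)=0$ and:
\begin{enumerate}
\item[(a)] for each $a$, $b=0$ on $\{x\in G_a^\circ:x_a=0\}$;
\item[(b)] for each $a$, $b=-c_a/2$ at one chosen point of $G_a^\circ$ with $x_a=1$;
\item[(c)] for each $(a,a')$ and each inadmissible pair $(u,u')$ of non-zero residues,
\[
b=c_a\sigma_1+c_{a'}\sigma_2-M^{-3}
\]
at the point with $ux_1=t_1$, $u'x_2=t_2$, $z_a=z_{a'}=1$ and all other coordinates zero.
\end{enumerate}
The points in (c) are distinct, and each lies in $G_a$ and $G_{a'}$ but in no other of the subgroups. We have $|b|\leq b^*$ and $\sum_xb^*(x)=8\pi k$. Let $\lambda=\sum_xb(x)$, and define a real function $\nu$ on $G$ by
\[
\psi_\nu(\chi)=\exp\big(\psi_b(\chi)-\lambda\big).
\]
It can be computed from the graph, to any inverse polynomial accuracy, in time $M^{O(1)}$.

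For a character $\chi_a$ of $G_a$ put $\beta_a=c_aI_{G_a}\im\chi_a$. By orthogonality,
\begin{equation}\label{eq:beta}
\psi_{\beta_a}(\chi)=2\pi\ii\big(I_{\{\chi=\chi_a\text{ on }G_a\}}-I_{\{\chi=\overline{\chi_a}\text{ on }G_a\}}\big).
\end{equation}
Adding such functions to $b$ therefore does not change $\nu$.

\begin{lem}\label{lem:complete}
Let $(u_a)$ be a solution and take $\chi_a(x)=\exp(2\pi\ii u_ax_a/P_a)$. Then $\Lambda=b+\sum_a\beta_a$ is a measure on $G\setminus\{0\}$ of mass $\lambda\in(0,8\pi k]$, and $\nu$ is the compound Poisson law with L\'evy measure $\Lambda$.
\end{lem}

\begin{proof}
Where $b=b^*$, we have $\Lambda=\sum_ac_aI_{G_a}(1+\im\chi_a)\geq0$, and this is not identically zero. At $0$ and at the points in (a), $\Lambda=0$. At the point in (b), $\im\chi_a\geq\sin(\pi/4)>1/2$. At a point in (c), $(u,u')\neq(u_a,u_{a'})$, so \eqref{eq:gap} gives $\Lambda\geq16\pi M^{-3}-M^{-3}$. The rest follows from \eqref{eq:beta}.
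\end{proof}

The main step is the converse: every approximate convolution root of $\nu$ of high order reveals a solution.

\begin{lem}\label{lem:rigid}
Let the graph be $3$-colourable and $v$ large. Let $f$ be a law on $G$ and $\phi\geq M^6$ an integer with $d(f^{*\phi},\nu)\leq M^{-6}$. Then a solution can be computed from $f$ and $\phi$ in polynomial time.
\end{lem}

\begin{proof}
\emph{Taking logarithms.} By \eqref{eq:M}, $|\psi_\nu|\geq e^{-16\pi k}\geq M^{-1/2}$. So $\psi_f^\phi=\psi_\nu\,(1+O(M^{-5}))$, and in particular $|\psi_f|^2\geq1-2(\log M)/\phi$. Let $x^*$ be a mode of $f$. By Parseval's identity, $f(x^*)\geq\sum_xf(x)^2\geq1-2(\log M)/\phi$.

Put $\Lambda'(x)=\phi f(x^*+x)$ for $x\neq0$, and $\Lambda'(0)=0$. The mass $\lambda'$ of $\Lambda'$ is at most $2\log M$. Since $\psi_f(\chi)=\chi(x^*)(1+(\psi_{\Lambda'}(\chi)-\lambda')/\phi)$, we obtain
\begin{equation}\label{eq:log}
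\chi(\phi x^*)\exp\big(\psi_{\Lambda'}(\chi)-\lambda'\big)=\exp\big(\psi_b(\chi)-\lambda+O(M^{-5})\big).
\end{equation}
Taking logarithms of moduli and inverting the transform,
\[
\Lambda'(x)+\Lambda'(-x)=b(x)+b(-x)+O(M^{-5}),\qquad x\neq0 .
\]
Hence $|\Lambda'-b|\leq3b^*+O(M^{-5})$. The average of $|\psi_{\Lambda'}-\psi_b|^2$ over all characters equals $\sum_x(\Lambda'(x)-b(x))^2$, which is at most $Ck^2/D+o(1)=o(1)$. Comparing arguments in \eqref{eq:log}, the average of $|\chi(\phi x^*)-1|^2$ is then $o(1)$. That average equals $2$ unless $\phi x^*=0$. So $\phi x^*=0$.

It now follows from \eqref{eq:log} that $\psi_{\Lambda'}-\lambda'-\psi_b+\lambda=2\pi\ii j+O(M^{-5})$, where $j$ is integer valued and $j(\overline\chi)=-j(\chi)$. Let $\alpha$ be the real odd function with $\psi_\alpha=2\pi\ii j$, and let $\varepsilon=M^{-4}$. By inversion, $|\Lambda'-b-\alpha|\leq\varepsilon$ off $0$, and all three functions vanish at $0$. Since $\Lambda'\geq0$, $\alpha$ is odd and $b^*$ is even,
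\begin{equation}\label{eq:alpha}
b+\alpha\geq-\varepsilon,\qquad|\alpha|\leq b^*+\varepsilon .
\end{equation}

\emph{Each register carries at most one character.} Fix $a$, and let $\langle\cdot\rangle$ denote the average over $G_a$. Put $g=\alpha/c_a$ on $G_a^\circ$ and $g=0$ on the rest of $G_a$. Then $g$ is odd and $|g|\leq1+M\varepsilon$. For a character $\chi$ let $g_\chi=2\langle g\im\chi\rangle$. The transform of $\alpha I_{G_a^\circ}$ is $2\pi\ii g_\chi$, and $g_{\overline\chi}=-g_\chi$. By Parseval's identity, the sum of $g_\chi^2$ over the characters of $G_a$ equals $4\langle g^2\rangle\leq5$.

Let $\omega$ be a character that depends only on $y_a$. Only points with $y_a\neq0$ contribute to $\psi_\alpha(\chi\omega)-\psi_\alpha(\chi)$, and $|\alpha|\leq\varepsilon$ at those outside $G_a^\circ$. Every character of $G_a$ extends to $G$. Thus $g_{\chi\omega}-g_\chi$ is always within $M\varepsilon$ of an integer. The $q_a$ characters $\chi\omega$ are distinct on $G_a$, so one of them has $|g_{\chi\omega}|\leq(5/q_a)^{1/2}$. Consequently every $g_\chi$ is within $\delta=3k^{-3/2}$ of an integer. That integer is $0$ or $\pm1$, because $2g_\chi^2\leq5$.

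Suppose that it is $+1$ for two distinct characters $\chi,\chi'$ of $G_a$, and put $S=\im\chi+\im\chi'$. These characters are non-trivial and not conjugate, and $|G_a|$ is odd, so $\langle S^2\rangle=1$. Also $\langle|S|\rangle\geq\langle gS\rangle/(1+M\varepsilon)\geq1-2\delta$. Since $|S|\leq2$,
\[
\langle(S^2-1)^2\rangle\leq9\langle(|S|-1)^2\rangle=18(1-\langle|S|\rangle)\leq36\delta .
\]
But $S^2-1$ is a combination of at most nine characters and equals $-1$ at $0$. By the Cauchy-Schwarz inequality its mean square is at least $1/9$, a contradiction.

Let $\chi_a$ be the unique character of $G_a$ for which the integer is $+1$, or the trivial character if there is none, and form $\beta_a$ accordingly. By \eqref{eq:beta}, the transforms of $\alpha I_{G_a^\circ}$ and $\beta_a$ differ by at most $2\pi\delta$. By \eqref{eq:alpha}, the sum of $|\alpha|$ outside the disjoint sets $G_a^\circ$ is at most $\sum_a4\pi/q_a+M\varepsilon$. Therefore
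\[
\Big|\psi_\alpha-\sum_a\psi_{\beta_a}\Big|\leq2k\big(2\pi\delta+4\pi k^{-3}\big)+M\varepsilon=o(1).
\]
Both terms on the left take values in $2\pi\ii\Z$. Hence $\alpha=\sum_a\beta_a$ exactly.

\emph{The characters encode a solution.} The set in (a) is symmetric, so \eqref{eq:alpha} gives $|\im\chi_a|\leq M\varepsilon$ on it. As $M$ is odd, an $M$-th root of unity other than $1$ has imaginary part of modulus at least $2/M$. So $\chi_a=1$ on that set, which generates $\{x\in G_a:x_a=0\}$. Thus $\chi_a(x)=\exp(2\pi\ii u_ax_a/P_a)$ for some residue $u_a$. By (b) and \eqref{eq:alpha}, $u_a\neq0$. If some pair $(u_a,u_{a'})$ were inadmissible, then $b+\alpha=-M^{-3}<-\varepsilon$ at its point in (c). So $(u_a)$ is a solution.

Finally, the quantity
\[
\frac1{2\pi}\sum_{x\in G_a^\circ}\big(\Lambda'(x)-b(x)\big)\sin(2\pi ux_a/P_a)
\]
is within $M\varepsilon$ of the corresponding $g_\chi$. It is $1+o(1)$ for $u=u_a$ and at most $o(1)$ for every other $u$. This identifies $u_a$.
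\end{proof}

\subsection*{Proof of Theorem \ref{thm:lower}}

Suppose that, for all large $n$, the estimator satisfies $P[\cR(\check p)/n\leq n^{-\gamma}]\geq1/2$ throughout $\mathcal C_n(\gamma)$. Put
\[
n=M^{\lceil14/\gamma\rceil},\qquad K=n^8,\qquad s=2M,\qquad Z_0=\lceil K/\mu\rceil .
\]
Assume for now that the graph is $3$-colourable. Regard the measure $\Lambda$ of Lemma \ref{lem:complete} and the law $\nu$ as carried by $\{0,\ldots,M-1\}$.

\medskip\noindent\emph{The process.}
Let $p$ be the law of $MB+V$, where $B$ and $V$ are independent, $B$ is Bernoulli with parameter $1/(M\mu)$, and $V$ has law $(1-\lambda/K)\delta_0+\Lambda/K$. Then $1<m\mu\leq1+\mu M\lambda/K$. So $E[N]\leq CnK$, and the process belongs to $\mathcal C_n(\gamma)$.

Given $\phi_l$, we can write $Z_{l+1}=MB_l+V_l$. Here $B_l$ is binomial with parameters $\phi_l$ and $1/(M\mu)$, and $V_l$ is an independent sum of $\phi_l$ copies of $V$. Let $V^*$ be compound Poisson on $\Z$ with L\'evy measure $\Lambda$. Its residue modulo $M$ has law $\nu$. The usual Poisson approximation for the number of non-zero summands gives
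\begin{equation}\label{eq:poi}
d(V_l,V^*)\leq\phi_l\lambda^2/K^2+\lambda|\phi_l/K-1| ,
\end{equation}
where the distance is between the conditional laws given $\phi_l$.

\medskip\noindent\emph{Simulation without a solution.}
Define a surrogate chain with the same $Z_0$ and the same control, but with $Z_{l+1}=MB_l+\zeta_l$, where the $\zeta_l$ are independent with law $\nu$. This chain depends only on the graph. In it,
\[
|E[\phi_{l+1}\mid\phi_l]-\phi_l|\leq CM,\qquad Var[\phi_{l+1}\mid\phi_l]\leq C(M\phi_l+M^2).
\]
Hence $E[\phi_l]\leq2K$ for $l<n$. Separating the drift from the martingale part,
\begin{equation}\label{eq:stay}
E|\phi_l/K-1|\leq C\big(nM+(nMK)^{1/2}\big)/K\leq Cn^{-3},\qquad l<n .
\end{equation}

Let $K/2\leq\phi_l\leq2K$. The law of $B_l$ is unimodal with largest atom at most $C(M/K)^{1/2}$, so a unit shift changes it by at most that amount in total variation. Also $E\lfloor V^*/M\rfloor\leq\lambda$. Conditioning on $V^*$ gives
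\[
d(MB_l+V^*,MB_l+\zeta_l)\leq C\lambda(M/K)^{1/2}.
\]
Combine this with \eqref{eq:poi} and $\lambda^2\leq M$. The two conditional laws of $Z_{l+1}$ are at distance at most $CM(|\phi_l/K-1|+(M/K)^{1/2})$. This bound is trivial for the other values of $\phi_l$. Couple the two chains step by step and use \eqref{eq:stay}. The laws of the two whole samples are at distance at most $CMn^{-2}=o(1)$.

\medskip\noindent\emph{The reduction.}
By \eqref{eq:stay} and the coupling, in both chains $|\phi_l/K-1|\leq1/n$ for all $l<n$, with probability $1-o(1)$. On that event, \eqref{eq:poi} shows that each $p^{*\phi_l}$, reduced modulo $M$, is within $M^{-7}$ of $\nu$. If in addition $\cR(\check p)/n\leq n^{-\gamma}\leq M^{-14}$, then $d(\check p^{*\phi_l},p^{*\phi_l})\leq M^{-7}$ for some $l$. For that $l$, Lemma \ref{lem:rigid} applies with $\phi=\phi_l$ and with $f$ the reduction of $\check p$ modulo $M$. This happens with probability at least $1/2-o(1)$ for the true chain, and hence also for the surrogate.

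Given an arbitrary graph, proceed as follows. Compute $\nu$, discarding any negative part and normalizing. Simulate the surrogate chain with error $o(1)$ in total variation, and stop if its size exceeds $n^{10}$. Run the estimator. Apply the procedure of Lemma \ref{lem:rigid} for every $l$, and accept only if one of the outputs is verified to be a solution.

A graph that is not $3$-colourable is never accepted. A $3$-colourable graph is accepted with probability at least $1/2-o(1)$, which two independent runs raise above $2/3$. By \eqref{eq:M}, the running time is
\[
M^{O(1)}\exp\big(o(\log^2M/\log\log M)\big)=2^{o(v)} .
\]
This contradicts rETH. \qed

\subsection*{Proof of Proposition \ref{prop:decomp}}

With the same $n$ and $K$, take the L\'evy measure $\Lambda+K\delta_M$. An observation has the form $MB^*+V^*$, where $B^*$ is Poisson with mean $K$. As above, its law is within $C\lambda K^{-1/2}$ of that of $MB^*+\zeta_0$. So $n$ observations can be simulated from the graph with error $o(1)$.

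Suppose that the algorithm returns a measure $\Gamma$ with the stated accuracy. Let $\phi=M^6$, and let $f$ be the compound Poisson law with L\'evy measure $\Gamma/\phi$, reduced modulo $M$. It can be computed to the required accuracy by Fourier inversion, and $d(f^{*\phi},\nu)\leq n^{-\gamma}\leq M^{-14}$. Lemma \ref{lem:rigid} gives a solution, and the proof ends as before. \qed

\begin{thebibliography}{99}

\bibitem[Aaronson et al.(2014)]{AIM}
Aaronson, S., Impagliazzo, R., Moshkovitz, D., 2014. AM with multiple Merlins. In: Proc. 29th IEEE Conference on Computational Complexity.

\bibitem[Ahmadinejad et al.(2020)]{AKM}
Ahmadinejad, A., Kelner, J., Murtagh, J., Peebles, J., Sidford, A., Vadhan, S., 2020. High-precision estimation of random walks in small space. In: Proc. 61st IEEE Symposium on Foundations of Computer Science.

\bibitem[Bausch and Cubitt(2016)]{BC}
Bausch, J., Cubitt, T., 2016. The complexity of divisibility. Linear Algebra Appl. 504, 64--107.

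\bibitem[Braunsteins et al.(2025)]{BHK}
Braunsteins, P., Hautphenne, S., Kerlidis, J., 2025. Existence and non-existence of consistent estimators in supercritical controlled branching processes. arXiv:2504.03389.

\bibitem[Buchmann and Gr\"ubel(2003)]{BG}
Buchmann, B., Gr\"ubel, R., 2003. Decompounding: an estimation problem for Poisson random sums. Ann. Statist. 31, 1054--1074.

\bibitem[Chu et al.(2018)]{Chu}
Chu, T., Gao, Y., Peng, R., Sachdeva, S., Sawlani, S., Wang, J., 2018. Graph sparsification, spectral sketches, and faster resistance computation, via short cycle decompositions. In: Proc. 59th IEEE Symposium on Foundations of Computer Science.

\bibitem[Cubitt et al.(2012)]{CEW}
Cubitt, T., Eisert, J., Wolf, M., 2012. The complexity of relating quantum channels to master equations. Comm. Math. Phys. 310, 383--418.

\bibitem[Daskalova(2012)]{Dask}
Daskalova, N., 2012. EM algorithm for estimation of the offspring distribution in multitype branching processes with terminal types. arXiv:1206.3732.

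\bibitem[Dell et al.(2014)]{Dell}
Dell, H., Husfeldt, T., Marx, D., Taslaman, N., Wahl\'en, M., 2014. Exponential time complexity of the permanent and the Tutte polynomial. ACM Trans. Algorithms 10 (4).

\bibitem[Diakonikolas et al.(2015)]{DKS}
Diakonikolas, I., Kane, D., Stewart, A., 2015. Optimal learning via the Fourier transform for sums of independent integer random variables. arXiv:1505.00662.

\bibitem[Gonz\'alez et al.(2014)]{GMP}
Gonz\'alez, M., Minuesa, C., del Puerto, I., 2014. Maximum likelihood estimation and expectation-maximization algorithm for controlled branching processes. arXiv:1407.5341.

\bibitem[Gonz\'alez et al.(2021)]{GMP21}
Gonz\'alez, M., Minuesa, C., del Puerto, I., 2021. Model choice and parameter inference in controlled branching processes. arXiv:2108.03691.

\bibitem[Impagliazzo et al.(2001)]{IPZ}
Impagliazzo, R., Paturi, R., Zane, F., 2001. Which problems have strongly exponential complexity? J. Comput. System Sci. 63, 512--530.

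\bibitem[Karp(1972)]{Karp}
Karp, R., 1972. Reducibility among combinatorial problems. In: Complexity of Computer Computations. Plenum, pp. 85--103.

\bibitem[Khanna et al.(2024)]{KPS}
Khanna, S., Putterman, A., Sudan, M., 2024. Code sparsification and its applications. In: Proc. ACM-SIAM Symposium on Discrete Algorithms.

\bibitem[Koutis(2014)]{Kou}
Koutis, I., 2014. Simple parallel and distributed algorithms for spectral graph sparsification. In: Proc. 26th ACM Symposium on Parallelism in Algorithms and Architectures.

\bibitem[Lipton et al.(2003)]{LMM}
Lipton, R., Markakis, E., Mehta, A., 2003. Playing large games using simple strategies. In: Proc. 4th ACM Conference on Electronic Commerce.

\bibitem[Lockhart(1982)]{Lock}
Lockhart, R., 1982. On the non-existence of consistent estimates in Galton-Watson processes. J. Appl. Probab. 19, 842--846.

\bibitem[Pitt and Valiant(1988)]{PV}
Pitt, L., Valiant, L., 1988. Computational limitations on learning from examples. J. ACM 35, 965--984.

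\bibitem[Speakman(1967)]{Spe}
Speakman, J., 1967. Two Markov chains with a common skeleton. Z. Wahrsch. Verw. Gebiete 7, 224.

\bibitem[van de Geer(2000)]{vdG}
van de Geer, S., 2000. Empirical Processes in M-Estimation. Cambridge University Press.

\end{thebibliography}

\end{document}
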